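# The Price of Decentralization for Bandit Learning in Matching Markets with Serial Dictatorship

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matching market with serial dictatorship, $N$ players learn their preferences over $K\ge N$ arms, and all arms rank the players alike. Wang and Li (2025) give a decentralized algorithm with stable regret $O(N\log T/\Delta^2+K\log T/\Delta)$, where $T$ is the horizon and $\Delta$ is the minimum reward gap. This matches the known worst-case lower bound. We determine how far it can be improved on individual markets.

Their algorithm is *top-down*: no player is influenced by lower-ranked players. The same is true of every algorithm whose players see only their own feedback. We construct two markets that differ only in the preferences of the last player. A centralized algorithm has regret $O(K\log T)$ on both, while every consistent top-down algorithm has regret $\Omega(N\log T/\Delta^2)$ on one of them. The construction needs only order $\log\log(1/\Delta)$ players.

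More generally, we determine the best competitive ratio of a top-down algorithm against a centralized one, up to a universal constant, for all $3\le N\le K\le 1/(100\Delta)$. For fixed $N$ and $K$ it is $\Theta(\Delta^{-(2-2^{3-N})})$. A version of the Wang–Li algorithm attains this ratio.

## 1 Introduction

Bandit learning in matching markets models participants who must discover their preferences while competing for partners (Das and Kamenica, 2005; Liu et al., 2020). Each player is compared with its partner in the stable matching, and its cumulative loss is called stable regret. The basic case is serial dictatorship, where all arms share one ranking of the players.

The worst-case regret in this case is understood. Sankararaman et al. (2021) prove a lower bound of order $\max\{N\log T/\Delta^2,\,K\log T/\Delta\}$. Wang and Li (2025) obtain an upper bound of that order by multi-level successive selection, in which each player runs a single-player bandit algorithm on the arms left by those ranked above it.

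Multi-level selection passes information in one direction only. If players observe just their own rewards and rejections, this is unavoidable, since a player never notices anyone ranked below it. Sankararaman et al. (2021, Section 6.1) remark that this makes a centralized algorithm difficult to imitate. Worst-case bounds cannot show whether the difficulty is real, because the known lower bound comes from exploration that a central platform must also perform. We therefore compare decentralized and centralized learning on the same market.

### 1.1 Our Contributions

We measure an algorithm by the coefficient of $\log T$ in the largest regret of any player. The *price of decentralization* is the best worst-case ratio between the coefficient of a top-down algorithm and the optimal centralized coefficient. We prove that it is, up to universal constants,

$$
\Phi(N,K,\Delta)=\max_{1\le d\le N-2}\ \frac{N-1-d}{\Delta^2\,\big(K+\Delta^{-2^{1-d}}\big)}. \tag{1}
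$$

- **Lower bound.** For each $d$, an explicit pair of markets forces a ratio of the order of the $d$-th term (Theorem 1). Once $N\ge 2\log_2\log_2(1/\Delta)+6$, the centralized coefficient can be $O(K)$ while the top-down coefficient is $\Omega(N/\Delta^2)$. No wider separation is possible: every market has centralized coefficient at least $K$, and multi-level selection always achieves $O(N/\Delta^2)$.
- **Upper bound.** A decentralized version of multi-level selection is within a factor $O(\Phi)$ of the centralized optimum on every market with gap at least $\Delta$ (Theorem 2). For fixed market size the price is thus of order $\Delta^{-1},\Delta^{-3/2},\Delta^{-7/4},\dots$ for $N=3,4,5,\dots$.
- **Regret without cancellation.** Stable regret lets gains in some rounds offset losses in others. If only losses are counted, the price is $\Theta(N/\Delta)$ (Theorem 3).

## 2 Related Work

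Liu et al. (2020) give the first regret bounds for centralized matching bandits. Sankararaman et al. (2021) study serial dictatorship when players see only their own feedback, and Basu et al. (2021) treat wider classes of preferences. Kong and Li (2023) and Kong et al. (2024) improve the bounds for general markets using publicly observed matchings. Wang and Li (2025) supply the algorithm analyzed here, including the idea of signalling only when a choice changes.

The closest work on individual markets is Xu et al. (2026), which builds on Graves and Lai (1997) and Basu (2025). They reduce the information constraints of centralized serial dictatorship to one exploration quota per player–arm pair. For markets in which players have distinct favorite arms, they characterize the attainable regret vectors and show that scheduling determines who pays for exploration. We use the same quotas. Their results concern centralized policies, whereas our lower bound concerns schedules that cannot depend on lower-ranked players.

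In cooperative multi-player bandits with a common reward vector, collisions carry messages in both directions, and decentralized regret essentially matches centralized regret (Boursier and Perchet, 2019). To our knowledge, no earlier result separates the two under serial dictatorship. Table 1 compares the results.

**Table 1.** All bounds are coefficients of $\log T$.

| Work | Algorithms | Result |
|---|---|---|
| Sankararaman et al. (2021) | decentralized | worst case $\Omega(\max\{N/\Delta^2,K/\Delta\})$ |
| Wang and Li (2025) | top-down | worst case $O(N/\Delta^2+K/\Delta)$ |
| Xu et al. (2026) | centralized | exact regret region when favorite arms are distinct |
| Theorem 1 | all top-down | $\Omega(N/\Delta^2)$ where the centralized optimum is $O(K)$, if $N\ge2\log_2\log_2(1/\Delta)+6$ |
| Theorems 1 and 2 | all top-down | optimal ratio to the centralized optimum is $\Theta(\Phi)$ |

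## 3 Preliminaries

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $3\le N\le K$. A *market* is a matrix $\mu\in(0,1)^{N\times K}$ with distinct entries in each row. In each round every player proposes to an arm or abstains, and each arm accepts its proposer of smallest index. If $p_i$ is accepted by $a_k$, it receives an independent $\mathcal N(\mu_{i,k},1)$ reward. An unmatched player receives $0$, and we put $\mu_{i,\emptyset}=0$. Players know $N$, $K$, $T$ and their own ranks. Ranks can be learned in $N$ rounds (Sankararaman et al., 2021).

Let $\mathcal S_\Delta$ be the set of markets in which any two entries of a row differ by at least $\Delta$. This is the gap used by Wang and Li. We assume $K\Delta\le1/100$ throughout. The set $\mathcal S_\Delta$ is empty unless $(K-1)\Delta<1$, so this loses only a constant in the range of parameters.

The stable matching $m$ gives each player, in order of rank, its best remaining arm. For a possibly partial matching $M$, put $r_i(M)=\mu_{i,m(i)}-\mu_{i,M(i)}\in[-1,1]$. If $M_t$ is the matching in round $t$, the stable regret of $p_i$ is

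$$
R_i(T)=\mathbb E\sum_{t=1}^T r_i(M_t).
$$

An algorithm is *consistent* if $\max_iR_i(T)=o(T^\alpha)$ for every market and every $\alpha>0$. We distinguish three classes of algorithms, all of which may be randomized.

- A *centralized* algorithm chooses $M_t$ using all past observations.
- It is *top-down* if, for each $i$, the joint law of $(M_t(j))_{j\le i,\,t\le T}$ depends only on the first $i$ rows of $\mu$.
- It is *decentralized* if each player uses only its own rewards, its own rejections and shared randomness.

Every decentralized algorithm is top-down, because the feedback of $p_1,\dots,p_i$ is unaffected by the other players. Top-down algorithms may also use unlimited downward communication.

For an algorithm $\pi$, define

$$
\rho(\pi,\mu)=\limsup_{T\to\infty}\frac{\max_iR_i(T)}{\log T},\qquad C(\mu)=\inf_{\pi\text{ consistent}}\rho(\pi,\mu).
$$

The price of decentralization is

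$$
\mathrm{PoD}(N,K,\Delta)=\inf_{\pi\text{ consistent, top-down}}\ \sup_{\mu\in\mathcal S_\Delta}\frac{\rho(\pi,\mu)}{C(\mu)}.
$$

**Notation.** In the analysis we label the arms so that $m(i)=i$. For $k>i$ let $\Delta_{i,k}=\mu_{i,i}-\mu_{i,k}>0$, and let $H_i=\sum_{k>i}\Delta_{i,k}^{-2}$. On $\mathcal S_\Delta$ the $s$-th smallest of these gaps is at least $s\Delta$, so $H_i\le2\Delta^{-2}$.

The *first deviator* of a matching $M\ne m$ is the least $j$ with $M(j)\ne j$. This player is either unmatched or holds an arm $a_k$ with $k>j$. Hence

$$
r_j(M)\ge\delta_j:=\min\big(\{\mu_{j,j}\}\cup\{\Delta_{j,k}:k>j\}\big)>0. \tag{2}
$$

Let $N_{i,k}(T)$ count the rounds in which $p_i$ holds $a_k$, and write $L=\log T$. The $K$ *cyclic matchings* $i\mapsto i+s \pmod K$ together contain each player–arm pair exactly once.

The following benchmark is of Graves–Lai type; compare Xu et al. (2026, Theorems 4.2 and 5.2). We need it for all markets and for the largest individual regret, so Appendix A gives a proof by standard methods.

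**Proposition 1.**

(a) Every consistent algorithm satisfies $\liminf_T\mathbb E N_{i,k}(T)/\log T\ge2/\Delta_{i,k}^2$ for all $k>i$.

(b) $C(\mu)$ is the value of the linear program

$$
\min_{x\ge0}\ \max_i\sum_Mx_Mr_i(M)\qquad\text{subject to}\qquad\sum_{M:\,M(i)=k}x_M\ge\frac2{\Delta_{i,k}^2}\quad\text{for all }k>i. \tag{3}
$$

(c) A single consistent algorithm attains $C(\mu)$ on every market. It needs no platform if the matchings $M_t$ are publicly observed.

We call the constraints in (3) *quotas*. Since $r_1\ge0$, the quotas of $p_1$ give

$$
C(\mu)\ge\sum_{k>1}\frac2{\Delta_{1,k}}\ge2(K-1)\ge\max\{K,4\}. \tag{4}
$$

**Example.** Consider the following two markets, where each dot is a mean close to zero:

$$
\begin{pmatrix}\frac12&\cdot&\frac12-\Delta\\ \frac12+\Delta&\frac12&\cdot\\ \frac12+\Delta&\cdot&\frac12\end{pmatrix},\qquad
\begin{pmatrix}\frac12&\cdot&\frac12-\Delta\\ \frac12+\Delta&\frac12&\cdot\\ \cdot&\frac12+\Delta&\frac12\end{pmatrix}.
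$$

Player $p_1$ must occupy $a_3$ for about $2\log T/\Delta^2$ rounds. During those rounds $p_2$ is content with either $a_1$ or $a_2$, but $p_3$ is content with only one of them. A platform gives $p_3$ the right one, and all regrets are $O(\log T/\Delta)$. In a top-down algorithm $p_2$ has to guess which arm to leave, and each wrong guess costs $p_3$ a constant.

## 4 Construction and Algorithm

### 4.1 The Hard Markets

We extend the example by a chain of $n=N-2$ players who all explore the stable arm of $p_N$. Each is repaid for its exploration when its predecessor vacates an arm that it likes better.

Fix $1\le d\le n$ and put $D_d=\Delta^{-2^{1-d}}$, so that $D_d^{2^d}=\Delta^{-2}$. Define

$$
\epsilon_j=\max\{\Delta,\ 2^{-j-5}D_d^{-2^{j-1}}\}\quad(1\le j\le n),\qquad g_j=\frac{\epsilon_{j-1}^2}{\epsilon_j}\quad(2\le j\le n).
$$

The sequence $\epsilon_j$ is nonincreasing and lies in $[\Delta,1/64]$. It equals $\Delta$ for all $j\ge d$, and $1/\epsilon_1\le64D_d$. We also have $g_j\ge\epsilon_{j-1}\ge\Delta$. If $\epsilon_{j-1}=\Delta$ then $g_j=\Delta$, and otherwise $g_j\le2^{-j-3}$. Therefore

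$$
G:=\sum_{j=2}^ng_j\le\frac1{16}+N\Delta\le0.08. \tag{5}
$$

For $\theta\in\{N-2,N-1\}$, the market $\mu^\theta$ has the following entries.

| Player | Mean $\frac12$ | Mean above $\frac12$ | Mean just below $\frac12$ |
|---|---|---|---|
| $p_1$ | $a_1$ | none | $\mu_{1,N}=\frac12-\epsilon_1$ |
| $p_j$, $2\le j\le n$ | $a_j$ | $\mu_{j,j-1}=\frac12+g_j$ | $\mu_{j,N}=\frac12-\epsilon_j$ |
| $p_{N-1}$ | $a_{N-1}$ | $\mu_{N-1,N-2}=\frac12+\Delta$ | none |
| $p_N$ | $a_N$ | $\mu_{N,\theta}=\frac12+\Delta$ | none |

Every other entry is $\mu_{i,k}=k\Delta\le0.01$, and we call such a pair *poor*. Both markets lie in $\mathcal S_\Delta$ and have stable matching $m(i)=i$. They differ only in row $N$. A player that is unmatched or in a poor pair loses at least $0.49$ in that round.

### 4.2 Multi-Level Selection with UCB

We use the following version of the Wang–Li algorithm, denoted ML-UCB. Its batches are shorter than theirs and its signalling is simplified.

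Let $b=\lceil\sqrt L\rceil$. A batch consists of $2NK$ signalling rounds followed by $b$ main rounds. An arm is *available* to $p_i$ if none of $p_1,\dots,p_{i-1}$ has chosen it for this batch. Player $p_i$ chooses an available arm that maximizes

$$
\hat\mu_{i,k}+2\sqrt{L/n_{i,k}}
$$

and pulls it in all main rounds. Here $\hat\mu_{i,k}$ and $n_{i,k}$ are the empirical mean and sample count from earlier main rounds. The index is infinite when $n_{i,k}=0$.

The signalling rounds form $N$ slots of length $2K$. Player $p_i$ pulls its previous choice (initially $a_1$) before slot $i$ and its new choice after slot $i$. Within slot $i$ it acts as follows.

1. If this is the first batch, or $p_i$ has already been rejected in this batch, it pulls each arm once. Its rejections reveal exactly the unavailable arms. Otherwise it stays on its arm for $K$ rounds and reuses the previous available set.
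2. It makes its new choice. If the choice has changed, it pulls each arm once. Otherwise it stays on its arm for $K$ rounds.

A player that changes its choice causes every lower-ranked player to be rejected, so all available sets are correct. In a batch after the first in which no choice changes, nobody is rejected and the matching is kept throughout. The algorithm is decentralized and does not use $\Delta$.

## 5 Theoretical Analysis

Write $\Phi_d=(N-1-d)/(\Delta^2(K+D_d))$, so that $\Phi=\max_d\Phi_d$ in (1).

**Theorem 1.** For every $1\le d\le N-2$, both markets of Section 4.1 satisfy
$$
C(\mu^\theta)\le9K+128D_d,
$$
while every consistent top-down algorithm $\pi$ satisfies
$$
\max_\theta\rho(\pi,\mu^\theta)\ge\frac{N-1-d}{12\Delta^2}.
$$

**Theorem 2.** ML-UCB is consistent, and $\rho(\text{ML-UCB},\mu)\le352\,\Phi\,C(\mu)$ for every $\mu\in\mathcal S_\Delta$.

**Corollary 1.** We have $\Phi/1536\le\mathrm{PoD}(N,K,\Delta)\le352\,\Phi$. In particular:

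(a) For fixed $N$ and $K$, $\mathrm{PoD}=\Theta(\Delta^{-(2-2^{3-N})})$ as $\Delta\to0$.

(b) If $N\ge2\log_2\log_2(1/\Delta)+6$, then $\mathrm{PoD}=\Theta(N/(K\Delta^2))$. There are then two markets with $C\le9K+256$, on one of which any given consistent top-down algorithm has $\rho\ge N/(24\Delta^2)$.

*Proof.* The two bounds on PoD follow directly from the theorems. For (a), $D_d\ge D_{N-2}\ge1$ implies
$$
\frac{1}{(K+1)\Delta^2D_{N-2}}\le\Phi\le\frac N{\Delta^2D_{N-2}}.
$$
For (b), take $d=1+\lceil\log_2\log_2(1/\Delta)\rceil$. Then $D_d\le2$ and $N-1-d\ge N/2$, while $\Phi\le N/(K\Delta^2)$ always holds. ∎

The exponent has a simple source. A player with a regret budget of $B\log T$ can afford a gap of order $1/B$. Exploring that gap vacates its stable arm for order $B^2\log T$ rounds, which can give the next player a budget of order $B^2\log T$. Theorem 1 uses this repeated squaring to make small gaps cheap for a platform. Theorem 2 rests on showing that budgets cannot grow faster.

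### 5.1 Proof of Theorem 1

We first give a centralized schedule.

**Lemma 1.** $C(\mu^\theta)\le9K+2/\epsilon_1\le9K+128D_d$.

*Proof.* For $j\le n$, define a matching $M^j$ as follows.

- Each $p_i$ with $i<j$ holds $a_i$.
- Player $p_j$ holds $a_N$.
- Each $p_i$ with $j<i\le n$ holds $a_{i-1}$.
- The arms $a_{N-2}$ and $a_{N-1}$ remain free. Player $p_N$ holds $a_\theta$, and $p_{N-1}$ holds the other.

Give $M^j$ weight $2/\epsilon_j^2$, which meets the quota of the pair $(j,N)$. The total regret of $p_1$ from these matchings is $2/\epsilon_1$. For $2\le j\le n$, that of $p_j$ is
$$
\frac2{\epsilon_j}-g_j\sum_{i<j}\frac2{\epsilon_i^2}\le\frac2{\epsilon_j}-\frac{2g_j}{\epsilon_{j-1}^2}=0.
$$
Players $p_{N-1}$ and $p_N$ have nonpositive regret in every $M^j$.

All remaining quotas concern poor pairs and are at most $2/0.49^2<9$. Adding weight $9$ to each cyclic matching meets them and costs each player at most $9K$. Now apply Proposition 1(b). ∎

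For the top-down bound, we must exclude every way of spreading the loss, including voluntary idling and compensation in other rounds. One inequality, valid in every round, does this.

Let $u$ be a partial matching of $p_1,\dots,p_{N-1}$. For $i<N$, the value $r_i(u)$ is the same in both markets. Let $\ell_\theta(u)$ be the regret of $p_N$ in $\mu^\theta$ when it takes the best arm left by $u$. Define
$$
F(u)=\underbrace{\frac1n\sum_{j=1}^nr_j(u)}_{F_1}+\underbrace{r_{N-1}(u)+\frac{\ell_{N-2}(u)+\ell_{N-1}(u)}2}_{F_2}.
$$

**Lemma 2.** $F(u)\ge0$ for every $u$. If one of $p_1,\dots,p_n$ holds $a_N$, then $F(u)\ge1/8$.

*Proof.* We always have $F_1\ge-G/n$, $r_{N-1}\ge-\Delta$ and $\ell_\theta\ge-\Delta$. Recall that $\Delta\le1/300$.

*Case 1: one of $p_1,\dots,p_n$ holds $a_N$.* If $p_{N-1}$ holds neither $a_{N-2}$ nor $a_{N-1}$, then $F_2\ge0.49-\Delta$. Otherwise it holds $a_\theta$ for one value of $\theta$. In that market only poor arms are left for $p_N$, so $\ell_\theta\ge0.49$ and $F_2\ge0.245-3\Delta/2$. In both situations $F_2\ge0.24$, and (5) gives $F\ge0.16$.

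*Case 2: none of $p_1,\dots,p_n$ holds $a_N$, but one of them deviates from $m$.* The first deviator $p_j$ cannot hold $a_{j-1}$, so it is unmatched or in a poor pair. Since $n\Delta\le0.01$,
$$
F\ge\frac{0.49-G}n-2\Delta\ge\frac{0.49-0.08-0.02}{n}>0.
$$

*Case 3: all of $p_1,\dots,p_n$ hold their stable arms.* Then $F_1=0$. If $p_{N-1}$ holds $a_{N-1}$, then $r_{N-1}=\ell_{N-2}=\ell_{N-1}=0$. Otherwise $r_{N-1}\ge0.49$, and $F\ge0.49-\Delta>0$. ∎

Now let $\pi$ be consistent and top-down, and let $u_t$ be the restriction of $M_t$ to the first $N-1$ players. The sequence $(u_t)$ has the same law in both markets. Writing $R_i^\theta$ for regret in $\mu^\theta$, we have $R_N^\theta(T)\ge\mathbb E\sum_t\ell_\theta(u_t)$. The weights in $F$ sum to $3$, so
$$
3\max_{i,\theta}R_i^\theta(T)\ \ge\ \mathbb E\sum_{t=1}^TF(u_t)\ \ge\ \frac18\sum_{j=1}^n\mathbb EN_{j,N}(T).
$$
The last step uses Lemma 2 and the fact that at most one player holds $a_N$ in a round.

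The $N-1-d$ players $p_d,\dots,p_n$ all have $\Delta_{j,N}=\Delta$. By Proposition 1(a), the last sum is at least $(2-o(1))(N-1-d)\log T/\Delta^2$. Dividing by $3\log T$ completes the proof. ∎

### 5.2 Proof of Theorem 2

Define
$$
\lambda=\max\Big\{0,\ \mu_{N,N}-\max_{k\ge N-1,\ k\ne N}\mu_{N,k}\Big\}.
$$
This is the unavoidable loss of $p_N$ when $p_{N-1}$ takes $a_N$ and the first $N-2$ players hold their stable arms.

**Lemma 3.** Under ML-UCB, on every market, the expected number of rounds with $M_t\ne m$ is at most $(16\sum_{j\le N}H_j+o(1))L$. If $\mu\in\mathcal S_\Delta$, then also
$$
\rho(\text{ML-UCB},\mu)\le16\sum_{j\le N-2}H_j+\frac{16\lambda}{\Delta_{N-1,N}^2}+\frac{32K}\Delta. \tag{6}
$$

*Proof.* With probability at least $1-2NK/T$, the mean of the first $s$ recorded samples of every pair is within $2\sqrt{L/s}$ of its expectation, for all $s\le T$. The complementary event contributes $O(1)$ to each expectation, so assume this holds.

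Suppose $p_i$ chooses $a_k$ after $s\ge1$ samples of it, while an available arm is better by $\gamma>0$. Comparing the two indices gives
$$
\gamma\le4\sqrt{L/s}. \tag{7}
$$
Hence, for $k>i$, there are at most $16L/\Delta_{i,k}^2+b$ main rounds in which $p_i$ holds $a_k$ while $a_i$ is available. In particular, at most $16H_jL+Kb$ main rounds have first deviator $j$.

It follows that only $O(\sqrt L)$ batches choose a matching other than $m$, with a constant depending on the market. Signalling departs from $m$ only in these batches, their successors and the first batch. It therefore contributes $O(\sqrt L)$ rounds, which proves the first assertion.

Next, define a player's *shortfall* in a main round as the mean of its best available arm minus the mean of its chosen arm. On $\mathcal S_\Delta$, a positive shortfall is at least $\Delta$. The $(q+1)$-st batch in which a player chooses a given arm starts with $qb$ samples of that arm. By (7), its shortfall is zero if $q>Q:=16L/(b\Delta^2)$. The total shortfall on that arm is thus at most
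$$
b+\sum_{1\le q\le Q}4\sqrt{Lb/q}\le b+8\sqrt{LbQ}=b+32L/\Delta.
$$
So each player's total shortfall is at most $32KL/\Delta+Kb$.

Main rounds whose first deviator is at most $N-2$ cost each player at most $16L\sum_{j\le N-2}H_j+o(L)$. In every other main round, the first $N-2$ players have zero regret, and the regret of $p_{N-1}$ equals its shortfall. The regret of $p_N$ is at most its shortfall, plus $\lambda$ if $p_{N-1}$ holds $a_N$. The latter happens in at most $16L/\Delta_{N-1,N}^2+b$ of these rounds. Adding the contributions gives (6). ∎

The next lemma bounds the terms of (6) by the centralized optimum.

**Lemma 4.** Let $C=C(\mu)$. Then $2H_j\le C^{2^j}$ for $1\le j\le N-2$, and $\lambda/\Delta_{N-1,N}^2\le C^{2^{N-2}}$.

*Proof.* Let $x$ be optimal in (3). Let $Y_j$ be the total weight of matchings whose first deviator is at most $j$, with $Y_0=0$. Put $B_j=C+Y_j$.

Fix $1\le j\le N-2$. Every matching that serves a quota of $p_j$ is counted in $Y_j$, and none serves two such quotas. Since $j<K$ and all means are positive, $\delta_j=\min_{k>j}\Delta_{j,k}$. Therefore
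$$
Y_j\ge2H_j\ge2/\delta_j^2. \tag{8}
$$

Player $p_j$ gains at most $1$ on matchings with an earlier first deviator. By (2), it loses at least $\delta_j$ when it is the first deviator. On all other matchings its regret is zero. Thus
$$
\delta_j(Y_j-Y_{j-1})-Y_{j-1}\le C.
$$
Together with (8), this gives
$$
B_j\le B_{j-1}(1+1/\delta_j)\le B_{j-1}\big(1+\sqrt{B_j/2}\big).
$$

If $B_j\ge16$, then $1+\sqrt{B_j/2}\le\sqrt{B_j}$, and so $B_j\le B_{j-1}^2$. If $B_j<16$, the same conclusion follows from $B_{j-1}\ge C\ge4$. Since $B_0=C$, induction gives $B_j\le C^{2^j}$. The first assertion now follows from (8).

For the second assertion, assume $\lambda>0$. On matchings where the first $N-2$ players hold their stable arms, we have $r_N\ge0$. If in addition $p_{N-1}$ holds $a_N$, then $r_N\ge\lambda$. By the quota of $(N-1,N)$, matchings of the latter kind have weight at least $2/\Delta_{N-1,N}^2-Y_{N-2}$. Hence
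$$
C\ge-Y_{N-2}+\lambda\big(2/\Delta_{N-1,N}^2-Y_{N-2}\big).
$$
As $\lambda\le1$, we obtain $2\lambda/\Delta_{N-1,N}^2\le C+2Y_{N-2}\le2B_{N-2}\le2C^{2^{N-2}}$. ∎

Consistency of ML-UCB follows from the first assertion of Lemma 3. On $\mathcal S_\Delta$ we also have $H_j\le2\Delta^{-2}$ and $\lambda/\Delta_{N-1,N}^2\le\Delta^{-2}$. Lemmas 3 and 4 therefore give
$$
\rho(\text{ML-UCB},\mu)\le48S+\frac{32K}\Delta,\qquad S:=\sum_{j=1}^{N-2}\min\{C^{2^j},\Delta^{-2}\}.
$$
We claim that $S/C\le6\Phi$. Note that each of the numbers $C^{2^j}$ is at least twice the previous one.

*Suppose $C\ge D_{N-2}$.* Let $d\ge1$ be least with $C\ge D_d$. The terms with $j<d$ are below $\Delta^{-2}$ and sum to at most $2\Delta^{-2}$. So $S\le3(N-1-d)\Delta^{-2}$. By (4), $C\ge(K+D_d)/2$, and hence $S/C\le6\Phi_d$.

*Suppose $C<D_{N-2}$.* Then $K<D_{N-2}$ by (4), and
$$
\frac SC\le2C^{2^{N-2}-1}\le\frac{2\Delta^{-2}}{D_{N-2}}\le4\Phi_{N-2}.
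$$

Finally, $C\ge K$ and $K\Delta\le1$ give $32K/(\Delta C)\le32/\Delta\le64\Phi_1$. The ratio is therefore at most $(48\cdot6+64)\Phi=352\Phi$. ∎

### 5.3 Regret without Cancellation

Define $\rho^+$, $C^+$ and $\mathrm{PoD}^+$ by replacing $r_i(M)$ with $\max\{r_i(M),0\}$. Proposition 1 and its proof remain valid after this replacement.

**Theorem 3.** $\dfrac N{108\Delta}\le\mathrm{PoD}^+(N,K,\Delta)\le\dfrac{8N}\Delta$, and ML-UCB achieves the upper bound.

*Proof.* Take $d=1$ in Section 4.1, so that every $\epsilon_j$ equals $\Delta$. In the schedule of Lemma 1, a player $p_j$ with $j\le n$ has positive regret only in $M^j$ and the cyclic matchings. The last two players have positive regret only in the cyclic matchings. Hence $C^+(\mu^\theta)\le2/\Delta+9K\le3/\Delta$.

Since $\rho^+\ge\rho$, Theorem 1 gives $\mathrm{PoD}^+\ge(N-2)/(36\Delta)\ge N/(108\Delta)$.

Conversely, for $\mu\in\mathcal S_\Delta$, the quotas of $p_j$ give $C^+(\mu)\ge\sum_{k>j}2/\Delta_{j,k}\ge2\Delta H_j$. By Lemma 3, ML-UCB has $\rho^+\le16\sum_jH_j\le8NC^+(\mu)/\Delta$. ∎

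## 6 Discussion

**Comparison with Wang and Li (2025).** Their model lists the whole matching among a player's observations, but their algorithm never uses information about lower-ranked players. Our results quantify the cost of that choice. If matchings are public, Proposition 1(c) and Theorem 1 show that their algorithm can be improved by a factor $\Omega(\Phi)$ on some markets, whichever single-player subroutine it uses. Theorem 2 shows that ML-UCB cannot be improved by more than a factor $O(\Phi)$ on any market in $\mathcal S_\Delta$. If players see only their own feedback, ML-UCB already has the optimal competitive ratio up to a universal constant.

**Markets with distinct favorite arms.** The separation persists in the class studied by Xu et al. (2026). In the three-player example, replace each entry $\frac12+\Delta$ by $\frac12-\Delta$. Every player's stable arm is then its favorite, and the quotas are unchanged. The schedule of Lemma 1 costs each player $O(1/\Delta)$. All regrets are nonnegative and Case 1 of Lemma 2 still applies, so the top-down lower bound remains $\Omega(1/\Delta^2)$.

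**Limitations and future work.** Our results concern the coefficient of $\log T$ for Gaussian rewards, with the market fixed as $T\to\infty$. They do not determine the horizon at which the separation appears, and they do not cover $N=2$. The two hard markets differ by one bit of the last player's preferences. It would be interesting to know how much upward communication is needed to approach $C(\mu)$ on all markets at once.

## 7 Conclusion

Under serial dictatorship, one-way information flow can raise regret from $O(K\log T)$, the least order possible on any market, to $\Omega(N\log T/\Delta^2)$, the worst-case order. We determined this price up to a universal constant and showed that multi-level selection attains it.

## Appendix A: Analysis of the Centralized Benchmark

We prove Proposition 1. Let $V$ be the value of (3). The program is feasible and bounded below by zero, so its minimum is attained. Constants in this appendix may depend on the market.

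**Quotas.** Fix a consistent algorithm, and let $y_j$ be the expected number of rounds with first deviator $j$. By (2),
$$
R_j(T)\ge\delta_jy_j-\sum_{i<j}y_i.
$$
By induction on $j$, the expected number of rounds with $M_t\ne m$ is $o(T^\alpha)$, for every market and every $\alpha>0$.

Fix $k>i$. Form a market $\mu'$ by raising $\mu_{i,k}$ to $\mu_{i,i}+\eta$, for a small $\eta>0$. The stable arm of $p_i$ in $\mu'$ is $a_k$. For the event $A=\{N_{i,k}(T)\ge T/2\}$, Markov's inequality gives
$$
\mathbb P_\mu(A)+\mathbb P_{\mu'}(A^c)=o(T^{\alpha-1}).
$$
By the chain rule, the divergence between the two laws of the history is
$$
\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})=\mathbb E_\mu[N_{i,k}(T)]\,(\Delta_{i,k}+\eta)^2/2.
$$
The Bretagnolle–Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Applying it and letting $\alpha,\eta\to0$ proves (a).

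For any $\eta>0$ and all large $T$, the expected counts of the matchings, multiplied by $(1+\eta)/\log T$, are therefore feasible in (3). Hence $C(\mu)\ge V$.

**Attainment.** We follow the estimate, plan and recover pattern of Lattimore and Szepesvári (2017). Put $h=\log L$ and assume $T$ is large.

1. Play each cyclic matching $\lceil\sqrt L\rceil$ times. Clip the empirical means to $[0,1]$ and round them to multiples of $1/\lceil L\rceil$, obtaining $\hat\mu$. Let $\hat m$ be its stable matching. Let $\hat x$ solve (3) for $\hat\mu$ with the extra constraint $\sum_Mx_M\le h$. If a row has a tie or this program is infeasible, go to Step 4.
2. Play each $M$ for $\lceil(1+1/h)\hat x_ML\rceil$ rounds, and play $\hat m$ for another $\lceil h^4L\rceil$ rounds.
3. Using only the samples of Step 2, form an interval of radius $\sqrt{2L/s}$ around the empirical mean of each pair, where $s$ is its sample count. Test whether, for every $i$, the interval of $\hat m(i)$ lies strictly above that of every arm outside $\{\hat m(1),\dots,\hat m(i)\}$. If so, play $\hat m$ until the end. Otherwise go to Step 4.
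4. Run ML-UCB afresh.

Completing a partial matching with unused arms increases nobody's regret, so we take $\hat x$ to be supported on complete matchings.

Step 1 costs $o(L)$, and Step 2 lasts $O(h^4L)$ rounds. Conditional on being reached, Step 4 costs $O(L)$ by Lemma 3, whose proof does not use Proposition 1.

Given Step 1, the counts in Step 2 are fixed, so each interval misses its mean with probability at most $2/T$. If no interval misses and the test passes, then $\hat m=m$ by induction on $i$. Wrong commitments therefore cost $O(1)$ in expectation.

Let $E$ be the event $\|\hat\mu-\mu\|_\infty\le L^{-1/8}$. Its complement has probability at most $2NK\exp(-L^{1/4}/8)$, so it contributes $o(L)$.

On $E$ and for large $T$, we have $\hat m=m$, and a $(1+o(1))$ multiple of an optimal solution for $\mu$ is feasible in Step 1. Replacing $\hat\mu$ by $\mu$ changes each $r_i(M)$ by at most $2L^{-1/8}$. Since $hL^{-1/8}\to0$,
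$$
\max_i\sum_M\hat x_Mr_i(M)\le V+o(1).
$$
Thus Step 2 costs each player at most $(V+o(1))L$ on $E$.

Still on $E$, the two radii in the comparison of $(i,i)$ with $(i,k)$ sum to at most
$$
(\Delta_{i,k}+2L^{-1/8})(1+1/h)^{-1/2}+\sqrt2/h^2\le\Delta_{i,k}\big(1-1/(3h)\big)
$$
for large $T$. Both empirical means have variance $O(1/L)$. By Chebyshev's inequality the test fails with probability $O(h^2/L)=o(1)$, so Step 4 contributes $o(L)$.

Altogether $\max_iR_i(T)\le(V+o(1))L$ on every market. This proves (b) and the first part of (c).

**Public matchings.** The players need to exchange only their rows of $\hat\mu$ and one test bit each, which is $O(\log L)$ bits in total. To broadcast a bit, the sender pulls $a_1$ or $a_2$ while everyone else pulls $a_3$. All players then compute the same $\hat x$ using a fixed tie-breaking rule. This adds $o(L)$ regret and completes the proof. ∎
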